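# Minimax Online Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Apprenticeship Learning (OAL), an agent holds $N$ demonstrations of an expert and acts for $K$ episodes in an unknown Markov Decision Process (MDP) with $S$ states, $A$ actions and horizon $H$. Its regret is its cumulative loss relative to the expert under the worst bounded cost. Shani, Zahavy and Mannor bounded this regret by $\tilde O(\sqrt{H^4S^2AK}+K\sqrt{H^3SA/N})$. We show that for stochastic experts, and for every $N$ and $K$, the minimax regret is

$$KH\min\Big\{1,\sqrt{SA/N}\Big\}+\min\Big\{H\kappa,\sqrt{H^3SA\kappa}\Big\},\qquad \kappa=K\min\{1,HS/N\},$$

up to logarithmic factors. This improves the two terms of their bound by factors of at least $\sqrt{HS}$ and $\sqrt H$, respectively. It also shows that demonstrations reduce the price of exploration below that of reinforcement learning with a known cost. Our algorithm clones the expert in well-demonstrated states and runs mirror descent elsewhere. Its analysis rests on showing that the sampling errors of a cloned stochastic policy do not compound over the horizon.

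## 1 Introduction

A Reinforcement Learning (RL) agent needs a cost function, and for many tasks a good one is harder to supply than examples of the desired behaviour. *Behavioural Cloning* (BC) uses such examples to fit the expert's actions state by state. It needs no interaction, but an early mistake may be paid for until the episode ends (Ross and Bagnell 2010). *Apprenticeship Learning* (AL; Abbeel and Ng 2004; Syed and Schapire 2008) instead seeks a policy that competes with the expert under every cost in a given set.

Shani, Zahavy and Mannor (2022) asked for this guarantee to hold during learning, with unknown transitions. They let a no-regret policy player compete with a no-regret cost player, and proved the high-probability bound

$$\mathrm{Reg}_{AL}(K)\le\tilde O\Big(\sqrt{H^4S^2AK}+K\sqrt{H^3SA/N}\Big).\tag{1.1}$$

Later work sharpened the analysis and extended it to function approximation (Liu et al. 2021; Xu et al. 2023; Viano, Skoulakis and Cevher 2024; Li, Zhou and Zhang 2026). In these results, the price of learning the environment does not decrease with $N$.

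In this work, we determine the optimal form of (1.1) up to logarithmic factors. Our algorithm, Clone-OAL, copies the expert's empirical action distribution wherever it has logarithmically many samples. Each such estimate may be coarse. Nevertheless, their combined effect on the occupancy measure is of the same order as the error of estimating that measure directly. The agent therefore needs to learn only in episodes that leave the cloned states, and these form an $\tilde O(HS/N)$ fraction of all episodes. We give a policy player whose regret depends only on their number, and we prove a matching lower bound.

## 2 Preliminaries

We consider a finite-horizon MDP with a fixed initial state and an unknown time-dependent kernel $P$. A *node* is $v=(h,s)$, where $h\in[H]$ is its *layer*. A *pair* is $x=(v,a)$, and $\mathcal X$ is the set of all $HSA$ pairs. A pair in layer $h<H$ leads to a node $y\sim P(\cdot|x)$ in layer $h+1$. A pair in layer $H$ leads to a terminal symbol $\bot$. We write $Pf(x)=\sum_yP(y|x)f(y)$.

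A policy assigns an action distribution $\pi(\cdot|v)$ to every node. Its occupancy measure gives the probabilities $d^\pi(v)$ and $d^\pi(x)$ of visiting $v$ and $x$. Its value under a cost $c$ is $\langle c,d^\pi\rangle$. For a confidence level $\delta\in(0,1)$, we put

$$M=HSA+1,\qquad \iota=\log(16M^2K/\delta)>4,\qquad \kappa=K\min\{1,HS/N\}.$$

### 2.1 Mirror Descent in RL

Given a convex function $\Psi$ with Bregman divergence $D_\Psi$, Mirror Descent (MD) responds to a loss vector $\ell_k$ by minimizing $\langle\ell_k,q\rangle+D_\Psi(q,q_k)$ over a convex set. Zimin and Neu (2013) applied it to occupancy measures. Rosenberg and Mansour (2019) handled unknown transitions by using measures on state, action and next-state triples, so that an iterate specifies both a policy and a model. We use this representation.

### 2.2 Apprenticeship Learning

The agent receives $N$ independent trajectories of an expert policy $\pi^E$, whose occupancy measure is $d^E$. Let $n(v)$ and $n(x)$ be the visit counts in these trajectories, and let $\hat d=n/N$. Suppose the expert uses at most $B$ actions at each node. Taking $B=A$ allows every expert policy, and the agent does not need to know $B$.

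As in (1.1), the set of costs is $\mathcal C=[0,1]^{\mathcal X}$. We write $\|z\|=\max_{c\in\mathcal C}|\langle c,z\rangle|$.

## 3 Minimax Online Apprenticeship Learning

In episode $k$, the agent selects a policy $\pi_k$ and observes one trajectory of it. It never observes costs or queries the expert.

**Definition 1** (AL Regret; Shani, Zahavy and Mannor 2022).

$$\mathrm{Reg}_{AL}(K)=\max_{c\in\mathcal C}\sum_{k=1}^K\langle c,d^{\pi_k}-d^E\rangle .$$

### 3.1 The Clone-OAL Scheme

We use the parameters

$$\theta=\frac1{MK},\quad\gamma=\frac{\theta^2}{M},\quad\alpha=1-\frac1\iota,\quad\eta=\min\Big\{\frac18,\ \iota\sqrt{\frac M\kappa}\Big\},\quad t^c=\sqrt{\frac{SA}{2K}}.$$

**Cloning.** A node is *cloned* if $n(v)\ge65\iota$, and *open* otherwise. At a cloned node the agent always plays $\hat\pi(a|v)=n(v,a)/n(v)$. An episode is *active* if it reaches an open node. The policy player uses only active episodes, starting from their first open node.

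**Flows.** We represent this random starting point as the successor of an artificial root pair $x_0$, with $c(x_0)=0$. There are now $M$ pairs. Let $Y(x)$ be the set of possible successors of $x$: all nodes for the root, the nodes of the next layer for a pair in layer $h<H$, and $\{\bot\}$ in layer $H$. Thus $|Y(x)|\le M$.

For a nonnegative vector $q(x,y)$ indexed by $y\in Y(x)$, write $q(x)=\sum_yq(x,y)$, $q(v)=\sum_aq(v,a)$ and $\langle c,q\rangle=\sum_xc(x)q(x)$. The set $\mathcal Q$ of *flows* is defined by

$$q(x_0)=1,\qquad q(v)=\sum_xq(x,v)\ \text{ for all }v,\qquad q(v,a)=\hat\pi(a|v)q(v)\ \text{ for cloned }v.$$

It is a nonempty polytope, and each layer of a flow has mass at most one.

The current flow $q_k$ defines the policy $\pi_k$. This policy equals $\hat\pi$ at cloned nodes and $q_k(v,a)/q_k(v)$ at open nodes, where we use the uniform distribution if $q_k(v)=0$. A pair is *thin* if $q_k(x)<\theta$. At all other pairs, the flow defines a model $P_k(y|x)=q_k(x,y)/q_k(x)$.

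**Policy evaluation.** Given the current cost $c_k$, set $V(\bot)=0$, $V(v)=\sum_a\pi_k(a|v)Q(v,a)$ and

$$Q(x)=\begin{cases}(H-h+1)/H&\text{if $x$ is thin and lies in layer }h,\\ c_k(x)/H+P_kV(x)&\text{otherwise.}\end{cases}\tag{3.1}$$

In layer $h$, both functions take values in $[0,(H-h+1)/H]$. We omit $k$ from quantities that are local to one episode.

**Policy update.** Write the used part of an active episode as $x_0,y_0,x_1,y_1,\dots$. Here $y_0$ is the first open node, $x_{j+1}$ is the pair played at $y_j$, and $y_{j+1}$ is its successor. Let $x_0,\dots,x_m$ be the longest initial segment with no thin pair. We say that these pairs are *tested*. For $0\le j\le m$, define

$$\begin{aligned}U_j&=\tfrac1H\textstyle\sum_{i<j}c_k(x_i)+Q(x_j)\in[0,1],\\ g_j(y)&=\eta(1-8\eta U_j)\big(V(y)-P_kV(x_j)\big),\qquad\hat g_j=g_j(y_j),\\ f_j(y)&=\hat g_j-3\hat g_j^2-g_j(y)+g_j(y)^2 .\end{aligned}$$

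The function $f_j$ penalizes models that predict a cheaper successor than the observed one.

The *scale* of a test is the integer $i\ge0$ with $2^{-i}\le q_k(x_j)<2^{1-i}$. Let $b_j=2\iota$ if $x_j$ has never been tested at this scale before, and $b_j=0$ otherwise. The loss and the regularizer are

$$\ell_k(x,y)=\frac\eta Hc_k(x)+\sum_{j=0}^m\frac{\mathbb 1\{x=x_j\}}{q_k(x_j)}\big(f_j(y)-b_j\big),\tag{3.2}$$

$$\Psi(q)=-100\iota^2\sum_x\log\sum_{y\in Y(x)}\big(q(x,y)+\gamma\big)^\alpha .\tag{3.3}$$

The inner sum in (3.3) is positive and concave, so $\Psi$ is convex. It acts as a logarithmic barrier on $q(x)$ and as an entropy on the successor distribution.

**Cost update.** The cost player performs projected gradient ascent using $\mathbf 1_k\in\{0,1\}^{\mathcal X}$, the indicator of all pairs visited in episode $k$.

> **Algorithm 1: Clone-OAL**
>
> Initialize $c_1=0$ and $q_1\in\arg\min_{\mathcal Q}\Psi$. For $k=1,\dots,K$:
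>
> 1. Play $\pi_k$ for one episode.
> 2. If the episode is active, compute (3.1) and (3.2), and take $q_{k+1}\in\arg\min_{q\in\mathcal Q}\langle\ell_k,q\rangle+D_\Psi(q,q_k)$. Otherwise keep $q_{k+1}=q_k$.
> 3. Set $c_{k+1}=c_k+t^c(\mathbf 1_k-\hat d)$, clipped coordinatewise to $[0,1]$.

### 3.2 Optimal Online Apprenticeship Learning

The next two theorems form our **main result**.

**Theorem 1.** *There is an absolute constant $C$ such that, for every MDP, every expert policy and all $N,K\ge1$, Algorithm 1 satisfies with probability at least $1-\delta$*

$$\mathrm{Reg}_{AL}(K)\le C\Big(KH\sqrt{\frac{SB+\iota}{N}}+\min\Big\{\iota H\kappa,\ \iota^2\sqrt{H^3SA\kappa}\Big\}\Big).$$

**Theorem 2.** *There is an absolute constant $C'>0$ with the following property. Let $S\ge4$, $H\ge3$, $2\le B\le A$ and $N,K\ge1$. For every algorithm, there are an MDP and an expert using at most $B$ actions per node such that*

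$$\mathbb E\,\mathrm{Reg}_{AL}(K)\ge C'\Big(KH\min\Big\{1,\sqrt{\frac{SB}N}\Big\}+\min\Big\{H\kappa,\sqrt{H^3SA\kappa}\Big\}\Big).$$

The regret never exceeds $KH$. Hence Theorem 1 with $\delta=1/(2N)$ matches Theorem 2 up to logarithmic factors.

We outline the argument here, and give the proofs in Appendices A–D. The policy player is compared with a policy $\pi^+$ that follows $\hat\pi$ at cloned nodes and $\pi^E$ at open nodes. Writing $d^+$ for its occupancy measure, Lemma 1 gives

$$\mathrm{Reg}_{AL}(K)\le\underbrace{\mathrm{Reg}_\pi(K)}_{\text{(i)}}+\underbrace{\mathrm{Reg}_c(K)}_{\text{(ii)}}+\underbrace{K\|d^+-d^E\|+2K\|\hat d-d^E\|}_{\text{(iii)}}.\tag{3.4}$$

**Term (i).** This is $\mathrm{Reg}_\pi(K)=\sum_k\langle c_k,d^{\pi_k}-d^+\rangle$. The range of $\Psi$ is $\tilde O(HSA)$, and there are $\tilde O(\kappa)$ active episodes in expectation. This leads to $\tilde O(\sqrt{H^3SA\kappa})$ (Lemma 3).

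**Term (ii).** This is $\mathrm{Reg}_c(K)=\max_{c\in\mathcal C}\sum_k\langle c-c_k,d^{\pi_k}-\hat d\rangle$, which is $\tilde O(H\sqrt{SAK})$ (Lemma 4). In the regime where we use (3.4), our bound on term (iii) dominates it.

**Term (iii).** Adding up the cloning errors of the individual layers would lose a power of $H$. We instead express their total effect as a single martingale, which gives $\tilde O(KH\sqrt{SB/N})$ (Lemma 2).

## 4 Discussion and Related Work

**When exploration matters.** Take $B=A$. The second term of the minimax rate equals

$$\min\Big\{KH,\ \ \frac{KH^2S}{N},\ \ \sqrt{H^3SAK},\ \ H^2S\sqrt{AK/N}\Big\}.$$

The first term of the rate dominates it whenever $N\ge H^2S/A$ or $K\ge\min\{H^2S,HN\}$. Our lower bound for the first term holds even when $P$ is known. In these regimes, unknown transitions therefore cost at most logarithmic factors.

As an example, let $A=2$, $N=H^{3/2}S$ and $K=H^2S$. The optimal regret per episode is $\tilde\Theta(H^{1/4})$. Any bound containing the minimax RL term $\sqrt{H^3SAK}$ gives at least $H^{1/2}$, and (1.1) is vacuous.

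**Other guarantees for AL.** For deterministic experts, Xu et al. (2023) find an $\epsilon$-accurate final policy using $\tilde O(H^{3/2}S/\epsilon)$ demonstrations and $\tilde O(H^3S^2A/\epsilon^2)$ exploratory episodes. Theorem 1 covers $B=1$, but we claim optimality only for $B\ge2$. Li, Zhou and Zhang (2026) prove second-order regret bounds for stochastic experts. Their interaction term pays for the complexity of the whole model class, and their interaction lower bound decays exponentially in $N$. Zhou et al. (2026) obtain faster rates for a different, regularized objective.

**Relation to BC.** For stochastic experts, Rajaraman et al. (2020) bound the expected suboptimality of BC by $\tilde O(H^2S/N)$ for each fixed cost. This does not control Definition 1, where the cost is chosen after the data. The Hellinger guarantee of Foster, Block and Misra (2024) is uniform over costs, and gives $\tilde O(\sqrt{H^3SA/N})$ per episode for tabular policies. Lemma 2 improves this to $\tilde O(H\sqrt{SA/N}+H^2S/N)$. After truncation at $H$, this rate is optimal by Theorem 2 with $K=1$. Completing a cloned policy with the expert, and splitting a trajectory at its first unfamiliar state, are ideas of Rajaraman et al. (2020).

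**Relation to adversarial MDPs.** Li and Tsuchiya (2026) and Zhang (2026) attain a leading regret term of $\tilde O(\sqrt{H^3SAK})$ in our notation, even with bandit feedback. Their theorems assume oblivious costs and have large additive terms. They do not apply here, since our costs are adaptive and exploration matters only for $K\le H^2S$.

Feeding temporal-difference errors to the optimizer, as (3.2) does, is due to Li and Tsuchiya, and Zhang uses a related bias. The regularizer (3.3) and the quadratic corrections let us do so without estimating the transitions. The bonus $b_j$ adapts the negative-regret technique of Lee et al. (2020). Our variance bounds are forms of the total-variance argument of Azar, Osband and Munos (2017). The two-player decomposition follows Shani, Zahavy and Mannor (2022).

**Limitations.** We have not optimized the logarithmic factors. Each policy update is a convex program in $O(HS^2A)$ variables, which we assume is solved exactly. This is heavier than the closed-form update of the original OAL algorithm. Finally, Lemma 2 uses the Markov property of $\pi^E$, and we do not claim Theorem 1 for history-dependent experts.

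## Appendix A: Analysis

We first derive Theorem 1 from four lemmas, and then treat cloning, the policy player and the cost player in turn. All probabilistic estimates are collected in the good event (G1)–(G7) of Appendix B, which has probability at least $1-\delta$.

Put $\varepsilon=\sqrt{(SB+\iota)/N}$. Given the demonstrations, all policies that agree with $\hat\pi$ at cloned nodes induce the same law until the first open node is reached. Let $\rho$ be their common probability of reaching one.

### A.1 Regret of Clone-OAL

**Lemma 1** (Regret Decomposition). *Inequality (3.4) holds.*

*Proof.* For every $c\in\mathcal C$,

$$\langle c,d^{\pi_k}-d^E\rangle=\langle c_k,d^{\pi_k}-d^+\rangle+\langle c-c_k,d^{\pi_k}-\hat d\rangle+\langle c_k,d^+-\hat d\rangle+\langle c,\hat d-d^E\rangle .$$

Sum over $k$, maximize over $c$, and apply the triangle inequality to $d^+-\hat d$. ∎

**Lemma 2** (Cloning Errors Do Not Compound). *On the good event,*

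$$\|d^+-d^E\|\le32H\varepsilon,\qquad\|\hat d-d^E\|\le H\varepsilon,\qquad\rho\le520\,\iota HS/N .$$

*Consequently, every policy $\pi$ that agrees with $\hat\pi$ at cloned nodes satisfies $\|d^\pi-d^E\|\le32H\varepsilon+H\rho$.*

**Lemma 3** (Policy Player). *On the good event,* $\mathrm{Reg}_\pi(K)\le H\big(203M\iota^3/\eta+11\eta\rho K\big)$.

**Lemma 4** (Cost Player). *On the good event,* $\mathrm{Reg}_c(K)\le3H\sqrt{(SA+\iota)K}$.

*Proof of Theorem 1.* Lemma 2 and $\rho\le1$ give $\rho K\le520\iota\kappa$. Applying the last claim of that lemma to each $\pi_k$,

$$\mathrm{Reg}_{AL}(K)\le32KH\varepsilon+520\iota H\kappa .$$

This proves the bound with the first entry of the minimum. If $\kappa\le64M\iota^2$, then $\iota H\kappa\le8\iota^2H\sqrt{M\kappa}$. Since $M\le2HSA$, the bound with the second entry follows too.

Now suppose $\kappa>64M\iota^2$. Then $\eta=\iota\sqrt{M/\kappa}$, and Lemma 3 gives $\mathrm{Reg}_\pi(K)=O(\iota^2H\sqrt{M\kappa})$. Moreover, $HSA<\kappa\le KHS/N$ implies $K>NA$. By Lemma 4,

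$$\mathrm{Reg}_c(K)\le3KH\sqrt{(SA+\iota)/(NA)}\le3KH\varepsilon .$$

Term (iii) is at most $34KH\varepsilon$ by Lemma 2. Substituting in (3.4) completes the proof. ∎

### A.2 Cloning

Let $v_h^i$ and $x_h^i$ be the node and pair of demonstration $i$ in layer $h$. Fix a set $F$ of pairs in a layer $t$. In layers $h\le t$, let $V^F(v)$ and $Q^F(x)$ be the expert's probabilities of reaching $F$ from $v$ and from $x$. Put $\xi^F(v,a)=Q^F(v,a)-V^F(v)$. Define

$$w(v)=\begin{cases}Nd^+(v)/n(v)&v\text{ cloned},\\0&v\text{ open},\end{cases}\qquad W_F=\sum_{h\le t}\sum_{i=1}^N\min\{w(v^i_h),8\}\,\xi^F(x_h^i).$$

*Proof of Lemma 2.* Telescoping $V^F$ along a trajectory of $\pi^+$ gives

$$d^+(F)-d^E(F)=\sum_{v\text{ in layers}\le t}d^+(v)\sum_a\pi^+(a|v)\xi^F(v,a).$$

Open nodes contribute zero, because $\pi^+=\pi^E$ there. Substituting the definition of $\hat\pi$ at cloned nodes,

$$N\big(d^+(F)-d^E(F)\big)=\sum_{h\le t}\sum_{i=1}^Nw(v_h^i)\,\xi^F(x^i_h).\tag{A.1}$$

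We show by induction on the layer that $w\le8$. Assume this in all layers before $t$. Take a node $v$ in layer $t$, and let $F$ consist of all pairs at $v$. Then $\xi^F$ vanishes in layer $t$, so the right side of (A.1) equals $W_F$. By (G2) and then (G1),

$$Nd^+(v)\le2Nd^E(v)+256\iota\le4n(v)+260\iota.\tag{A.2}$$

If $v$ is cloned, the last expression is at most $8n(v)$, which completes the induction. If $v$ is open, (A.2) gives $d^+(v)\le520\iota/N$. A union bound over open nodes proves the claim on $\rho$.

The right side of (A.1) is now $W_F$ for every $F$. Let $\mathcal X^E_t$ be the set of pairs in layer $t$ with $\pi^E(a|v)>0$. It has at most $SB$ elements, and it supports $d^+$, $d^E$ and $\hat d$ in that layer. If $\varepsilon\le1$, then (G3) shows that in each layer $d^+$ and $\hat d$ are within total variation $32\varepsilon$ and $\varepsilon$ of $d^E$, respectively. If $\varepsilon>1$, this is trivial. Summing over layers gives the two norm bounds.

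Finally, $\pi$ and $\pi^+$ can be coupled to agree on every inactive episode, so $\|d^\pi-d^+\|\le H\rho$. ∎

### A.3 Policy Optimization

Condition on the demonstrations. If $\rho=0$, then $\mathrm{Reg}_\pi(K)=0$, so assume $\rho>0$.

Let $P(\cdot|x_0)$ be the law of the first open node in an active episode. This law does not depend on $k$. Let $q^*(x)$ be the probability under $\pi^+$, given an active episode, that $x$ is played at or after that node. Put $q^*(x_0)=1$ and $q^*(x,y)=q^*(x)P(y|x)$. By the Markov property, $q^*\in\mathcal Q$.

Let $I_k$ indicate that episode $k$ is active, and put $T=\sum_kI_k$. Let $HG_k$ be the total cost $c_k$ incurred from the first open node onward, with $G_k=0$ if $I_k=0$. Define

$$X_k=G_k-I_k\langle c_k,q^*\rangle/H .$$

Write $\mathbb E_k$ for expectation given the history before episode $k$. The costs incurred before the first open node have the same law under $\pi_k$ and $\pi^+$. Hence

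$$|X_k|\le I_k,\qquad\mathrm{Reg}_\pi(K)=H\sum_k\mathbb E_kX_k.\tag{A.3}$$

Below, $\sum_{k,j}$ ranges over all tests in active episodes, and the kernels in $P_kg_j$, $Pf_j$ and similar expressions are evaluated at $x_j$. Put $Z_j=Pf_j$. Since $\eta\le1/8$,

$$P_kg_j=0,\qquad|g_j|\le\eta,\qquad|f_j|\le1,\qquad f_j(y)^2\le4\hat g_j^2+4g_j(y)^2.\tag{A.4}$$

*Proof of Lemma 3.*

**Step 1: Stability.** Fix an active episode. Let $u(x,y)=q_k(x,y)+\gamma$ and $u(x)=\sum_yu(x,y)\le q_k(x)+\theta^2$. Then $u(x)\le2$ for all $x$, $\sum_{x\in\mathcal X}u(x)\le2H$, and $u(x_j)\le2q_k(x_j)$ at tested pairs. It follows that

$$u(x)|\ell_k(x,y)|\le2\eta+2(1+2\iota)\le6\iota,$$

so Lemma 7 applies.

Split $\ell_k$ into its cost part, its $f_j$ part and its $b_j$ part. In the quadratic form $\sum_{x,y}u(x)u(x,y)\ell(x,y)^2$, these parts have values at most

$$4\eta^2,\qquad\sum_j2\big(P_kf_j^2+\theta\big),\qquad\sum_j4b_j^2=8\iota\sum_jb_j,$$

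respectively. The middle bound uses $|f_j|\le1$ and $M\gamma/q_k(x_j)\le\theta$. The square of a sum of three terms is at most three times the sum of their squares, and $(m+1)\theta\le1/K$. Thus Lemma 7 and (A.4) give

$$\langle\ell_k,q_k-q_{k+1}\rangle-D_\Psi(q_{k+1},q_k)\le\eta^2+\frac1K+\sum_j\big(\hat g_j^2+P_kg_j^2+b_j\big).\tag{A.5}$$

**Step 2: Regret over flows.** First-order optimality of $q_{k+1}$ and the three-point identity give

$$\langle\ell_k,q_{k+1}-q^*\rangle\le D_\Psi(q^*,q_k)-D_\Psi(q^*,q_{k+1})-D_\Psi(q_{k+1},q_k).$$

On $\mathcal Q$, every inner sum in (3.3) lies in $[\gamma,2M]$, and $\log(2M/\gamma)=\log(2M^4K^2)\le2\iota$. Since $q_1$ minimizes $\Psi$,

$$D_\Psi(q^*,q_1)\le\Psi(q^*)-\Psi(q_1)\le200M\iota^3.$$

Adding (A.5) and summing over active episodes,

$$\sum_{k:I_k=1}\langle\ell_k,q_k-q^*\rangle\le200M\iota^3+\eta^2T+1+\sum_{k,j}\big(\hat g_j^2+P_kg_j^2+b_j\big).$$

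By (3.2) and $P_kg_j=0$, the left side equals

$$\frac\eta H\sum_kI_k\langle c_k,q_k-q^*\rangle+\sum_{k,j}\big(\hat g_j-3\hat g_j^2+P_kg_j^2-b_j\big)-\sum_{k,j}\frac{q^*(x_j)}{q_k(x_j)}(Z_j-b_j).$$

We claim that the last sum is nonpositive. Group its terms by the pair $x$ and the scale $i$. In a nonempty group, the weights $2^{-i}/q_k(x)$ lie in $(1/2,1]$. The weighted sum of the $Z_j$ is at most $\iota$ by (G4). The weighted sum of the $b_j$ is at least $\iota$, because the first test has $b_j=2\iota$. Multiplying by $2^iq^*(x)$ proves the claim.

There are at most $2+\log_2(MK)\le2\iota$ scales, so $\sum_{k,j}b_j\le4M\iota^2$. The terms $P_kg_j^2$ cancel, and we obtain

$$\frac\eta H\sum_kI_k\langle c_k,q_k-q^*\rangle+\sum_{k,j}\big(\hat g_j-4\hat g_j^2\big)\le200M\iota^3+8M\iota^2+\eta^2T+1.\tag{A.6}$$

**Step 3: From flows to trajectories.** Fix an active episode. By (3.1), every pair, including the root, satisfies

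$$q_k(x)Q(x)\le q_k(x)c_k(x)/H+\sum_yq_k(x,y)V(y)+\theta .$$

Sum over $x$. By the definition of $V$ and flow conservation, the term $\sum_vq_k(v)V(v)$ appears on both sides. Cancelling it gives

$$U_0=Q(x_0)\le\langle c_k,q_k\rangle/H+1/K.\tag{A.7}$$

For $j\le m$, put

$$U_j'=\tfrac1H\textstyle\sum_{i\le j}c_k(x_i)+V(y_j)=U_j+V(y_j)-P_kV(x_j).$$

If $y_m=\bot$, set $U_{m+1}=U_m'=G_k$. Otherwise $x_{m+1}$ is thin, and we define $U_{m+1}$ by the same formula as the other $U_j$. In both cases $U_{m+1}\ge G_k$, and all the $U_j$ and $U_j'$ lie in $[0,1]$.

Let $\phi(z)=\eta z-4\eta^2z^2$. On $[0,1]$ we have $0\le\phi'\le\eta$, so for $z\in[0,1]$,

$$\phi(z+\Delta)-\phi(z)=\phi'(z)\Delta-4\eta^2\Delta^2\le\phi'(z)\Delta-4\big(\phi'(z)\Delta\big)^2 .$$

Observe that $\hat g_j=\phi'(U_j)(U_j'-U_j)$, and define $\zeta_j=\phi'(U_j')(U_{j+1}-U_j')$. Telescoping $\phi$ along $U_0,U_0',U_1,\dots,U_{m+1}$ yields

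$$\eta(G_k-U_0)-4\eta^2\le\phi(U_{m+1})-\phi(U_0)\le\sum_j\big(\hat g_j-4\hat g_j^2\big)+\sum_j\big(\zeta_j-\zeta_j^2\big).\tag{A.8}$$

**Step 4: Conclusion.** Sum (A.8) over active episodes, and apply (A.7), (A.6) and (G5):

$$\eta\sum_kX_k\le200M\iota^3+8M\iota^2+2+\iota+5\eta^2T.$$

By (G6), $5\eta^2\le1$ and $\iota>4$,

$$\eta\sum_k\mathbb E_kX_k\le200M\iota^3+8M\iota^2+2+3\iota+11\eta^2\rho K\le203M\iota^3+11\eta^2\rho K .$$

The lemma follows from (A.3). ∎

### A.4 Costs Optimization

*Proof of Lemma 4.* Clipping is the Euclidean projection onto $\mathcal C$, and $\|\mathbf 1_k-\hat d\|_2^2\le2H$. For every $c\in\mathcal C$, we therefore have

$$\|c_{k+1}-c\|_2^2\le\|c_k-c\|_2^2-2t^c\langle c-c_k,\mathbf 1_k-\hat d\rangle+2H(t^c)^2 .$$

Summing over $k$,

$$\sum_k\langle c-c_k,\mathbf 1_k-\hat d\rangle\le\frac{HSA}{2t^c}+t^cHK=H\sqrt{2SAK}.$$

Adding (G7) proves the lemma. ∎

## Appendix B: Failure Events

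The good event is the event that none of the following statements fails.

- **(G1)** $Nd^E(v)\le2n(v)+2\iota$ for every node $v$.
- **(G2)** $W_F\le Nd^E(F)+256\iota$ whenever $F$ is the set of all pairs at one node.
- **(G3)** If $\varepsilon\le1$, then $W_F\le32N\varepsilon$ and $\hat d(F)-d^E(F)\le\varepsilon$ for every $t$ and every $F\subseteq\mathcal X_t^E$.
- **(G4)** For every pair $x$ and scale $i$, the sum of $2^{-i}Z_j/q_k(x)$ over the tests of $x$ at scale $i$ is at most $\iota$.
- **(G5)** $\sum_{k,j}(\zeta_j-\zeta_j^2)\le\iota$.
- **(G6)** $T\le2\rho K+\iota$ and $\eta\sum_k(\mathbb E_kX_k-X_k)\le\eta^2\rho K+\iota$.
- **(G7)** $\sum_k\langle c-c_k,d^{\pi_k}-\mathbf 1_k\rangle\le H\sqrt{2K(SA+\iota)}$ for every $c\in\mathcal C$.

**Lemma 5** (Good Event). *The good event has probability at least $1-\delta$.*

*Proof.* We repeatedly apply Lemma 6.

**Demonstrations.** A Bernoulli variable $J$ with mean $\mu$ satisfies $\mathbb Ee^{-J}\le e^{-\mu/2}$. Thus (G1) fails at a given node with probability at most $e^{-\iota}$.

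For (G2) and (G3), fix $F$ in layer $t$ and put

$$\sigma(v)=\sum_a\pi^E(a|v)\xi^F(v,a)^2,\qquad\Sigma=\sum_{h\le t}\sum_{i=1}^N\sigma(v_h^i).$$

Let $\nu(v)$ be the expected sum of $\sigma$ along an expert trajectory from $v$ through layer $t$. The terms $\xi^F$ are among the orthogonal increments of the Doob martingale of the indicator of reaching $F$. Hence

$$\nu(v)\le V^F(v)\big(1-V^F(v)\big)\le1/4.$$

By backward induction on the layer, the exponential of this sum of $\sigma$ has expectation at most $1+2\nu(v)$. The induction step is

$$e^{\sigma(v)}\big(1+2(\nu(v)-\sigma(v))\big)\le1+2\nu(v),$$

which holds because $z\mapsto e^z(1+2\nu-2z)$ decreases on $z\ge0$ when $\nu\le1/4$. The demonstrations are independent, so $\mathbb Ee^\Sigma\le e^{2Nd^E(F)}$. Therefore $\Sigma\le2Nd^E(F)+z$ except with probability $e^{-z}$.

Now reveal the demonstrations layer by layer. Within a layer, reveal all $N$ nodes first, and then the actions one at a time. For $v$ in layer $h$, the value $d^+(v)$ depends only on data from earlier layers. Thus $w(v)$ is determined before any action in layer $h$ is revealed. Each $\xi^F(x_h^i)$ lies in $[-1,1]$, has conditional mean zero, and has conditional variance $\sigma(v_h^i)$.

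Fix $\lambda\in(0,1]$. The inequality $e^r\le1+r+r^2$ for $|r|\le1$, together with Lemma 6, gives $\lambda W_F/8\le\lambda^2\Sigma+z$ except with probability $e^{-z}$. Combining the two bounds,

$$\Pr\Big[W_F>16\big(\lambda Nd^E(F)+z/\lambda\big)\Big]\le2e^{-z}.$$

For (G2), take $\lambda=1/16$ and $z=\iota$. For the first part of (G3), take $\lambda=\varepsilon$ and $z=SB+\iota$, and use a union bound over at most $2^{SB}$ sets per layer. Hoeffding's inequality and the same union bound give the second part. Altogether, (G1)–(G3) fail with probability at most $(3HS+3H)e^{-\iota}\le6Me^{-\iota}$.

**Episodes.** Condition on the demonstrations. Within episode $k$, first reveal $I_k$. If $I_k=1$, next reveal $y_0$ and the subsequent actions and nodes in order. Reveal the remaining part of the trajectory last. In this filtration, the decision to test $x_j$, its scale and the function $g_j$ are all determined before $y_j\sim P(\cdot|x_j)$ is revealed.

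We use $e^{r-r^2}\le1+r$ for $|r|\le1/2$. Taking $r=g-g^2$ gives $e^{g-3g^2}\le1+g-g^2$ for $|g|\le1/8$. Since $Z_j=\hat g_j-3\hat g_j^2-P(g_j-g_j^2)$, the conditional expectation of $e^{Z_j}$ is at most one. By Jensen's inequality, the same holds for $e^{\lambda Z_j}$ with any predictable $\lambda\in[0,1]$. Thus each of the at most $2M^2K$ statements in (G4) fails with probability at most $e^{-\iota}$.

If $y_j=\bot$, then $\zeta_j=0$. Otherwise $\zeta_j=\phi'(U_j')(Q(x_{j+1})-V(y_j))$, which has conditional mean zero and absolute value at most $\eta$. Hence $e^{\zeta_j-\zeta_j^2}$ has conditional expectation at most one, which gives (G5).

For (G6), use $\mathbb E_ke^{I_k}\le e^{2\rho}$ and, by (A.3), $\mathbb E_ke^{-\eta X_k}\le e^{-\eta\mathbb E_kX_k+\eta^2\rho}$. Together, (G5) and (G6) fail with probability at most $3e^{-\iota}$.

Finally, $\mathbb E_k\mathbf 1_k=d^{\pi_k}$. Apply the Azuma–Hoeffding inequality to each of the $2^{SA}$ sets of pairs in each layer, and once to the sequence $c_k$. Except with probability $(H+1)e^{-\iota}$,

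$$\max_{c\in\mathcal C}\sum_k\langle c,d^{\pi_k}-\mathbf 1_k\rangle\le H\sqrt{K(SA+\iota)/2},\qquad\sum_k\langle c_k,\mathbf 1_k-d^{\pi_k}\rangle\le H\sqrt{K\iota/2}.$$

These inequalities imply (G7). The total failure probability is at most $(2M^2K+7M+3)e^{-\iota}\le\delta$. ∎

## Appendix C: Useful Lemmas

**Lemma 6.** *If a finite adapted sequence satisfies $\mathbb E[e^{R_i}\mid\mathcal F_{i-1}]\le1$, then $\Pr[\sum_iR_i>z]\le e^{-z}$.*

*Proof.* The tower rule gives $\mathbb E\exp(\sum_iR_i)\le1$. Apply Markov's inequality. ∎

**Lemma 7** (Stability of $\Psi$). *Let $q,q'\in\mathcal Q$, $u(x,y)=q(x,y)+\gamma$ and $u(x)=\sum_yu(x,y)$. If $u(x)|\ell(x,y)|\le6\iota$ for all $x,y$, then*

$$\langle\ell,q-q'\rangle-D_\Psi(q',q)\le\frac1{24\iota}\sum_{x,y}u(x)\,u(x,y)\,\ell(x,y)^2 .$$

*Proof.* Both sides are sums over $x$, so fix $x$. Write $u_y=u(x,y)$, $r_y=(q'(x,y)+\gamma)/u_y$ and $\Gamma=\sum_yu_y^\alpha$. By $-\log z\ge1-z$, the contribution of $x$ to $D_\Psi(q',q)$ is at least

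$$100\iota^2\sum_y\frac{u_y^\alpha}{\Gamma}\big[1-r_y^\alpha+\alpha(r_y-1)\big].$$

Concavity gives $\Gamma\le M^{1-\alpha}u(x)^\alpha\le e\,u(x)^\alpha$. Hence $u_y^\alpha/\Gamma\ge u_y/(e\,u(x))$.

Let $\chi(r)=(r-1)^2/\max\{1,r\}$. Then

$$1-r^\alpha+\alpha(r-1)\ge\tfrac12\alpha(1-\alpha)\chi(r).$$

Indeed, both sides and their first derivatives vanish at $r=1$, and their second derivatives compare because $r^{\alpha-2}\ge\min\{1,r^{-3}\}$. Since $\alpha\ge3/4$, we have $100\iota^2\alpha(1-\alpha)/(2e)\ge12\iota$.

Put $z_y=u(x)\ell(x,y)$. The contribution of $x$ to the left side of the lemma is therefore at most

$$\sum_y\frac{u_y}{u(x)}\big[z_y(1-r_y)-12\iota\,\chi(r_y)\big].$$

If $r_y\le2$, then $\chi(r_y)\ge(r_y-1)^2/2$, and the bracket is at most $z_y^2/(24\iota)$. If $r_y>2$, then $\chi(r_y)\ge(r_y-1)/2$, and the bracket is nonpositive because $|z_y|\le6\iota$. ∎

## Appendix D: Lower Bound

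We prove each term of Theorem 2 on a separate family of instances. This suffices because the larger term is at least half the sum. The first argument is Assouad's method. The second combines the rarely demonstrated states of Rajaraman et al. (2020), the waiting state of Domingues et al. (2021), and the bandit argument of Auer et al. (2002).

### D.1 The Demonstration Term

Let every transition be uniform over the states. Put $B'=\lfloor B/2\rfloor$ and $\beta=\frac13\min\{1,\sqrt{SB'/N}\}$. In the first layer the expert plays a fixed action. For each later node $v$ and each $j\le B'$, draw an independent uniform sign $\tau_{v,j}$, and set

$$\pi^E(2j-1|v)=\frac{1+\tau_{v,j}\beta}{2B'},\qquad\pi^E(2j|v)=\frac{1-\tau_{v,j}\beta}{2B'} .$$

With $\bar d=\frac1K\sum_kd^{\pi_k}$, we have $\mathrm{Reg}_{AL}(K)=\frac K2\|\bar d-d^E\|_1$.

The transitions do not depend on the signs, so only the demonstrations carry information about them. If one sign is flipped, the KL divergence between the two laws of the entire history is

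$$\frac{N}{SB'}\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3N\beta^2}{SB'}\le\frac13 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

On the two affected pairs, the two expert occupancy measures differ by $2\beta/(SB')$ in $\ell_1$. By the triangle inequality, the expected error of $\bar d$ on these pairs, averaged over the sign, is at least $\beta/(2SB')$. Summing over all $(H-1)SB'$ signs gives

$$\mathbb E\,\mathrm{Reg}_{AL}(K)\ge K(H-1)\beta/4 .$$

Some choice of signs attains this average, which proves the first term.

### D.2 The Interaction Term

Use three states called *wait*, *good* and *bad*, and $S-3$ further states. Let $L=\lfloor H/3\rfloor$. The further states in layers $2,\dots,L+1$ are the *decision nodes*. Their number is $D=(S-3)L\ge HS/20$. Put

$$\omega=\frac1{2\max\{N,D\}},\qquad\beta=\frac16\min\Big\{1,\sqrt{\frac A{K\omega}}\Big\}.$$

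Episodes start in *wait*. From *wait* in layer $h\le L$, every action leads to each decision node of the next layer with probability $\omega/(1-(h-1)(S-3)\omega)$, and otherwise to *wait*. After layer $L$, *wait* is absorbing. The states *good* and *bad* are always absorbing.

Each decision node $v$ has an independent, uniformly chosen action $a_v$, which the expert plays. At all other nodes the expert plays action 1. At $v$, action $a$ leads to *good* with probability $\frac12+\beta\,\mathbb 1\{a=a_v\}$, and otherwise to *bad*. Under every policy, each decision node is reached with probability exactly $\omega$.

Consider the cost that equals one at *bad* in layers $L+2,\dots,H$, and zero elsewhere. There are at least $H/3$ such layers. With $\bar\pi=\frac1K\sum_k\pi_k$,

$$\mathrm{Reg}_{AL}(K)\ge\frac H3\,\beta K\omega\sum_{v}\big(1-\bar\pi(a_v|v)\big),\tag{D.1}$$

where the sum is over decision nodes.

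Fix such a node $v$. With probability $(1-\omega)^N\ge1/2$, no demonstration visits it. Condition on any such set of demonstrations and on all $a_{v'}$ with $v'\ne v$. Then $a_v$ is still uniform.

Let $\mathbb P_a$ be the law of the online interaction when $a_v=a$. Let $\mathbb P_0$ be its law, with the same demonstrations supplied, when every action at $v$ leads to *good* with probability $1/2$. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\log(1-4\beta^2)\,K\omega\,\mathbb E_{\mathbb P_0}\bar\pi(a|v)\le4\beta^2K\omega\,\mathbb E_{\mathbb P_0}\bar\pi(a|v).$$

Pinsker's and Jensen's inequalities give

$$\frac1A\sum_a\mathbb E_{\mathbb P_a}\bar\pi(a|v)\le\frac1A+\beta\sqrt{\frac{2K\omega}{A}}\le\frac34 .$$

Removing the conditioning, $\mathbb E[1-\bar\pi(a_v|v)]\ge1/8$. Put $\kappa'=K\omega D=\frac K2\min\{1,D/N\}\ge\kappa/40$. By (D.1),

$$\mathbb E\,\mathrm{Reg}_{AL}(K)\ge\frac{H\beta\kappa'}{24}=\frac H{144}\min\Big\{\kappa',\sqrt{AD\kappa'}\Big\}.$$

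Some choice of the actions $a_v$ attains this average. Since $D\ge HS/20$, this proves the second term and completes the proof of Theorem 2. ∎
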